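# Proving non-3-colourability of large random graphs by resolution: no short proof before the first four-clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the connectivity at which resolution, the proof system underlying backtracking and clause learning, becomes able to prove quickly that a random graph is not 3-colourable. Suppose that edges are added in random order to $N$ vertices. With high probability, there is no resolution proof of size below $\exp(N^\delta)$ until the first clique on four vertices appears, where $\delta>0$ is an absolute constant. From that edge on, there is a proof of bounded size. The threshold therefore lies at average degree of order $N^{1/3}$, whereas earlier lower bounds for unrestricted resolution stopped below $N^{1/6}$. The result follows from a lower bound, independent of the number of vertices, for graphs that have no four-clique and whose small subgraphs have average degree at most $3.005$.

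## 1. Introduction

A colouring certifies that a graph is colourable. To certify the opposite, an algorithm has to exclude every colouring, and the length of this argument bounds its running time from below. Random graphs are the standard setting in which to ask how long the argument typically has to be. We consider three colours and the ensemble $G(N,c/N)$, where the connectivity $c$ may depend on $N$. For $c\ge7$, a first moment calculation shows that the graph is uncolourable with high probability, that is, with probability tending to one as $N\to\infty$.

Ein-Dor and Monasson [1] studied the Greedy-List backtracking algorithm on this ensemble. They predicted a running time exponential in $N$, with an exponent decaying as $c^{-2}$. Monasson [2] subsequently analysed the expected size of the search tree. These works raise the question of how over-constrained a graph must be before short proofs become available, whatever the heuristic. The question is most interesting for algorithms that remember the causes of earlier contradictions and reuse them. Both backtracking and standard clause learning produce proofs in the resolution system [3]. Backtracking produces tree-like proofs, while learning need not.

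The closest earlier result is due to Beame, Culberson, Mitchell and Moore [4]. They proved lower bounds of the form $\exp(N^{\Omega(1)})$ for tree-like proofs when $c\le N^{1/3-\varepsilon}$, and for unrestricted resolution when $c\le N^{1/6-\varepsilon}$. At connectivities of order $N^{1/3}$ the complete graph $K_4$ appears, and gives a trivial proof. It thus remained possible that memory makes the problem easy somewhere between $N^{1/6}$ and $N^{1/3}$. More recent work [5] extends hardness on sparse random graphs to algebraic proofs, but does not close this gap. The purpose of the present paper is to close it.

Let $\operatorname{Res}(G)$ be the smallest size of a resolution proof that $G$ is not 3-colourable. We set $\operatorname{Res}(G)=\infty$ if $G$ is colourable.

**Theorem 1.** *Add the edges of the complete graph on $N$ vertices one at a time, in uniformly random order. With high probability, every graph $G$ of this process that contains no $K_4$ satisfies*
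$$\operatorname{Res}(G)\ge\exp(N^{\delta}),\qquad \delta=10^{-4}.$$
*Every graph that contains a $K_4$ satisfies $\operatorname{Res}(G)=O(1)$.*

Randomness enters only through local sparsity. Call a graph *$w$-sparse* if every set $A$ of at most $w$ vertices spans at most $\frac{601}{400}|A|$ edges.

**Theorem 2.** *There is an absolute constant $\alpha>0$ such that every $w$-sparse graph $G$ containing no $K_4$ satisfies $\operatorname{Res}(G)\ge\exp(\alpha w^{1/19})$.*

The bound does not involve the number of vertices. By contrast, the size–width relation of Ben-Sasson and Wigderson [6], used in [4], gives nothing unless proofs are known to need clauses with more than $\sqrt N$ literals. We apply Theorem 2 with $w=N^{1/400}$. For weak pigeonhole formulas, the same obstacle was overcome by different methods [7, 8].

The proof walks backwards through a supposed short proof, carrying a random partial colouring. Conditioning on the clause reached biases this colouring. We remove the bias by marking a few vertices as exceptional. The main difficulty is to stop the marks from accumulating over an exponentially long walk. This is done by a recursion that doubles the length of the walk and records the marks in a convex set.

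Several ingredients are borrowed. The walk is Pudlák's game [9]. Closed sets are used as in [10, 5]. Lemma 3 adapts Gallai's count of edges in critical graphs [11]. Lemma 6 is a version of the density-restoring argument of [12]. Lemma 7 is inspired by the closure operation in Razborov's approximation method [13], and the halving of time recalls [14].

Section 2 describes the proofs and the random partial colourings. Section 3 studies the walk and establishes both theorems. Section 4 discusses the scope of the result.

## 2. Description of the Proofs and of the Partial Colourings

### 2.1. Operation of resolution

The colours are the elements of $\mathbb Z_3$. The variable $x_{v,a}$ says that vertex $v$ has colour $a$. A clause is a set of literals, read as a disjunction. A *refutation* of $G$ is a list of clauses ending with the empty clause, in which every clause $C$ is of one of two kinds.

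- **Axiom:** $C$ is $x_{v,0}\vee x_{v,1}\vee x_{v,2}$, or $\bar x_{v,a}\vee\bar x_{v,a'}$ with $a\ne a'$, or $\bar x_{u,a}\vee\bar x_{v,a}$ for an edge $uv$.
- **Inference:** there are a variable $x$ and two earlier clauses, the *premises* of $C$, such that $C_0\subseteq C\cup\{x\}$ and $C_1\subseteq C\cup\{\bar x\}$.

The size of a refutation is its number of clauses. The inference rule includes ordinary resolution, so our lower bounds apply to the latter.

### 2.2. Sparse graphs: diamonds and closed sets

Write $e(A)$ for the number of edges spanned by $A$, and put $\eta(A)=3|A|-2e(A)$. A *diamond* is a subgraph formed by two triangles with a common edge. The ends of this edge are its middle vertices, and the other two are its tips. We first remove all diamonds.

**Lemma 1.** *If $G$ is $K_4$-free and $w$-sparse, with $w\ge40$, there is a diamond-free, $(w/10)$-sparse graph $G'$ with $\operatorname{Res}(G')\le\operatorname{Res}(G)$.*

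*Proof.* As long as some diamond has non-adjacent tips, identify them and merge parallel edges. Call the final graph $G'$. Identifying the corresponding variables turns a refutation of $G$ into a refutation of $G'$.

A vertex set in any intermediate graph can be lifted to $G$ by undoing the identifications in reverse order. Whenever the merged vertex belongs to the current set, replace it by the four vertices of its diamond, and say that this identification is *used*. If the set already contained 0, 1 or 2 middle vertices, it gains 3, 2 or 1 vertices and at least 5, 4 or 2 edges, respectively. Each use therefore adds at most three vertices and lowers $\eta$ by at least one. The identifications used by a set are those used by its individual vertices.

In $G$ we have $\eta(A)\ge-|A|/200$ for $|A|\le w$. Hence $\eta(A)\ge0$ for $|A|\le40$. It follows by induction that each vertex uses at most three identifications. Indeed, a newly merged vertex uses at most $1+4\cdot3=13$, so it lifts to at most 40 vertices. Its value of $\eta$ starts at 3 and ends non-negative.

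A $K_4$ in an intermediate graph has $\eta=0$ and lifts to at most 40 vertices. It therefore uses no identification and lies in $G$, which is impossible. Thus $G'$ has no diamond.

Finally, a set $A$ of at most $w/10$ vertices of $G'$ that uses $j$ identifications lifts to at most $|A|+3j\le w$ vertices. Hence
$$\eta(A)\ge j-(|A|+3j)/200\ge-|A|/200.\qquad\square$$

For the rest of Section 2, $G=(V,E)$ is diamond-free and $w$-sparse, with $w\ge10$. Put
$$\rho_i=(601+i)/400,\qquad i=0,1,2,3,$$
so that $\rho_3=1.51$. For disjoint sets $T$ and $A$, let $e(T\mid A)=e(A\cup T)-e(A)$.

A set $W$ disjoint from $A$ is *$\rho$-thin over $A$* if $e(T\mid A)\le\rho|T|$ for all $T\subseteq W$. For $i=1,2$, the set $A$ is *$i$-closed* if every set of at most $w/2$ vertices outside $A$ is $\rho_i$-thin over $A$. The empty set is 1-closed, and every 1-closed set is 2-closed.

Let $W$ be $\rho_3$-thin over $A$. Suppose that $u\in W$ has $j$ neighbours in $A$, and $i$ neighbours in $W$ that are adjacent to $A$. Then $j\le1.51$ and $2i+j\le1.51(i+1)$, so
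$$j\le1,\qquad i+j\le3.\tag{1}$$
In particular, a vertex outside a 2-closed set $A$ has at most one neighbour in $A$. It has at most three neighbours that lie in $A$ or are adjacent to $A$.

**Lemma 2.** *Every set $X$ has a smallest $i$-closed superset $\operatorname{cl}_i(X)$. Moreover:*

*(a) If $|X|\le w/1204$, then $|\operatorname{cl}_2(X)|\le|\operatorname{cl}_1(X)|\le602|X|\le w/2$.*

*(b) If $A$ is 1-closed and $|\operatorname{cl}_1(A\cup X)|\le w/2$, then $|\operatorname{cl}_2(A\cup X)\setminus A|\le603|X|$.*

*Proof.* For $B\subseteq F$ and $T$ disjoint from $B$,
$$e(T\mid B)\le e(T\cap F\mid B)+e(T\setminus F\mid F).\tag{2}$$
If $B=F\cap F'$, the first term is at most $e(T\cap F\mid F')$. So intersections of $i$-closed sets are $i$-closed. Since $V$ is $i$-closed, the closure exists.

For (a), maximize $e(B)-\rho_1|B|$ over $B\supseteq X$ with $|B|\le w$. Comparison with $X$ and sparsity give $-\rho_1|X|\le(\rho_0-\rho_1)|B|$. Thus $|B|\le602|X|\le w/2$, and maximality shows that $B$ is 1-closed.

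For (b), let $F=\operatorname{cl}_1(A\cup X)$ and maximize $e(B)-\rho_2|B|$ over $A\cup X\subseteq B\subseteq F$. By (2), $B$ is 2-closed. Comparison with $A\cup X$ gives $-\rho_2|X|\le(\rho_1-\rho_2)|B\setminus A|$. $\square$

We shall use the degree-choosability theorem [15]. It states that if every vertex of a connected graph has a list of colours at least as large as its degree, then the graph is colourable from these lists, unless every block is a clique or an odd cycle. Suppose that a $K_4$-free graph $Q$ of maximum degree at most three has this exceptional form. Its cycles are then vertex-disjoint, so $e(Q)\le|Q|-1+|Q|/3$. Equivalently,
$$\eta(Q)\ge |Q|/3+2.\tag{3}$$

Given a colouring of $A$, a colour is *available* at $v\notin A$ if no neighbour of $v$ in $A$ has that colour.

**Lemma 3.** *Let $A$ be properly coloured and let $W$ be $\rho_3$-thin over $A$. Let $X\subseteq W$ have pairwise distances greater than 100 in $G[W]$. Then any choice of available colours on $X$ extends to a proper colouring of $A\cup W$.*

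*Proof.* Give each vertex of $X$ the list consisting of its chosen colour. Give every other vertex of $W$ its list of available colours. Suppose that $T\subseteq W$ is a minimal set that is not colourable from these lists. Then $G[T]$ is connected, and each degree $d(v)$ in $G[T]$ is at least the size of the list of $v$.

Let $\beta(v)$ be the number of neighbours of $v$ in $A$, and let $k=|X\cap T|$. The integers
$$\xi(v)=d(v)+2\beta(v)-3+2\cdot\mathbf 1_X(v)$$
are non-negative. By thinness, their sum $\Xi$ over $T$ is at most $|T|/50+2k$.

Call $v\in T\setminus X$ *low* if $\xi(v)=0$. Such a vertex has $\beta(v)=0$ and $d(v)=3$. The remaining vertices number at most $\Xi+k$, and their degrees sum to at most $4\Xi+k$.

Let $Q$ be a component of the graph induced by the low vertices. By minimality we can colour $T\setminus Q$. The colours left at each vertex of $Q$ are at least as numerous as its neighbours in $Q$, so $Q$ satisfies (3). It therefore sends at least $|Q|/3$ edges to vertices that are not low. Consequently
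$$|T|\le3(4\Xi+k)+\Xi+k\le0.26|T|+30k,$$
and $|T|<41k$.

If $k\ge2$, the balls of radius 50 in $G[T]$ around the vertices of $X\cap T$ are disjoint and have more than 50 vertices each, a contradiction. Thus $k=1$ and $|T|\le40$. By integrality, thinness now gives $2e(T\mid A)\le3|T|$.

Write $X\cap T=\{v\}$ and $Q=T\setminus\{v\}$. Let $j$ be the number of edges from $Q$ to $A\cup\{v\}$. After the colour of $v$ is deleted from the lists of its neighbours, $Q$ is a minimal uncolourable set. Its degrees are at least its list sizes, which gives $\eta(Q)\le j$. The inequality $2e(T\mid A)\le3|T|$ gives $2j\le\eta(Q)+3$. Hence $j\le3$.

By the minimality of $T$, the graph $G[Q]$ has a proper 3-colouring. Each of the $j$ edges excludes just one of its three cyclic shifts, so $j=3$. Then $\eta(Q)=3$, and all degrees in $Q$ equal the list sizes. By (3), $|Q|\le3$, so $Q$ is a single vertex or a triangle.

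In either case, thinness allows at most one of the three edges to end in $A$. At least two end in $v$. This is impossible for a single vertex, and produces a diamond for a triangle. $\square$

### 2.3. Analysis of random partial colourings

A *history* is a finite sequence of the following operations, starting from the empty colouring. We write $\sigma$ for the current colouring and call its set of coloured vertices the *domain*.

- **Colouring:** if the domain is $A$, extend $\sigma$ properly to a set $W$ that is $\rho_3$-thin over $A$. By (1), each $v\in W$ has at most one neighbour in $A$. If there is one, record it as the *parent* of $v$, and record its colour as $\pi(v)$. Otherwise $v$ has no parent and $\pi(v)=*$.
- **Erasing:** restrict $\sigma$ to a subset of the domain. The remaining vertices keep their records, even if their parents are erased.

Every history has the following property:
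$$\begin{gathered}\text{if $u$ is coloured, then all but at most three of its}\\ \text{coloured neighbours $v$ have }\pi(v)\in\{\sigma(u),*\}.\end{gathered}\tag{4}$$
To see this, consider the operation in which $u$ was last coloured. Neighbours coloured later have parent $u$. Neighbours coloured earlier, together with those that received a parent in this same operation, number at most three by (1).

Fix a history with domain $A$. A *continuation from $A$ to $B$* is a random prolongation of this history that never erases a vertex of $A$ and ends with the non-random domain $B$. It also carries two random sets of *marks* $Y,Y'\subseteq V\setminus A$. All our probability spaces are finite.

We measure the randomness of a continuation by tests. A *test* $\mathcal T$ is a set of *items*. Each item consists of a vertex $v\in B\setminus A$, a colour $a$ and one of the following types.

| Type | The item holds if | Source of the item | Weight |
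|---|---|---|---|
| 1 | $\sigma(v)=a$ | $\{v\}$ | $1-\lambda$ |
| 2 | $\sigma(v)\ne a$ and $\pi(v)\ne a$ | $\{v\}$ | $1-\lambda$ |
| 3 | $\sigma(v)\ne a$ and $v\notin Y'$ | $v$ and its parent, if any | $1-\lambda^2$ |

A test is *passed* if all its items hold and their sources are pairwise disjoint and avoid $A\cup Y$. Its weight $\operatorname{wt}_\lambda(\mathcal T)$ is the product of the weights of its items. The continuation is *$(\Delta,\lambda)$-spread* if
$$\Pr(\mathcal T\text{ is passed})\le\Delta\operatorname{wt}_\lambda(\mathcal T)\qquad\text{for every test }\mathcal T.$$
Decreasing $\lambda$ weakens this property. Conditioning on an event of probability at least $1/n$ multiplies $\Delta$ by at most $n$. A test with two items at the same vertex is never passed, so such tests may be disregarded.

**Lemma 4.** *Suppose that each outcome of a $(\Delta_1,\lambda)$-spread continuation from $A$ to $M$ is followed by a $(\Delta_2,\lambda)$-spread continuation from $M$ to the same set $B$. Then their concatenation, with the unions of the respective marks, is $(\Delta_1\Delta_2,\lambda)$-spread.*

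*Proof.* Split a test $\mathcal T$ into three parts. The part $\mathcal T_1$ contains the items in $M$. The part $\mathcal T_3$ contains the items of type 3 at vertices $v\notin M$ that have a neighbour $u_v\in M$. The part $\mathcal T_2$ contains the rest. For an item of $\mathcal T_3$, the vertex $u_v$ is necessarily the parent of $v$. We write $a_v$ for the colour of this item.

Let $\mathcal E$ be the event that the first continuation passes $\mathcal T_1$, and that the vertices $u_v$ are distinct and avoid $A$, the marks $Y$ of the first continuation, and the sources of $\mathcal T_1$.

If $\mathcal T$ is passed, then $\mathcal E$ occurs. In addition, the second continuation passes the test made of $\mathcal T_2$ and the type 2 items $(v,a_v)$ for which $\sigma(u_v)\ne a_v$. The probability of passing $\mathcal T$ is therefore at most
$$\Delta_2\operatorname{wt}_\lambda(\mathcal T_2)\;\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{v\in\mathcal T_3}\big(1-\lambda+\lambda\mathbf 1_{\sigma(u_v)=a_v}\big)\Big].$$
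Expand the product as a sum over $J\subseteq\mathcal T_3$. If $\mathcal E$ occurs and $\sigma(u_v)=a_v$ throughout $J$, then the first continuation passes $\mathcal T_1$ together with the type 1 items $(u_v,a_v)$, $v\in J$. So the expectation is at most
$$\Delta_1\operatorname{wt}_\lambda(\mathcal T_1)\big(1-\lambda+\lambda(1-\lambda)\big)^{|\mathcal T_3|}=\Delta_1\operatorname{wt}_\lambda(\mathcal T_1)\operatorname{wt}_\lambda(\mathcal T_3).\qquad\square$$

**Lemma 5.** *There is an absolute constant $\lambda_0\in(0,1/2]$ with the following property. If $W$ is $\rho_2$-thin over $A$, every history with domain $A$ has a $(1,\lambda_0)$-spread continuation to $A\cup W$ that uses no marks and no erasing.*

*Proof.* We first treat the case where $G[W]$ has maximum degree at most 2500. Here we assume only that $W$ is $\rho_3$-thin. Let $\Gamma$ be an absolute bound on the size of a ball of radius 200 in such a graph.

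Select each vertex of $W$ independently with probability $1/2$. Let $X$ consist of the selected vertices that have no other selected vertex within distance 100 in $G[W]$. Give each vertex of $X$ an independent, uniformly random available colour. Complete the colouring by Lemma 3, and regard the whole extension as one operation.

Consider a test that can be passed. Each of its items is made false by some available colour at its vertex. For type 1, this is because at least two colours are available. For type 2, the colour $a$ is available because $\pi(v)\ne a$. For type 3, the source avoids $A$, so $v$ has no parent and $a$ is again available.

Choose at least $|\mathcal T|/\Gamma$ tested vertices at pairwise distances greater than 200. Independently, each of them belongs to $X$ and receives such a colour with probability at least $2^{-\Gamma}/3$. The test is thus passed with probability at most
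$$(1-2^{-\Gamma}/3)^{|\mathcal T|/\Gamma}\le(1-\lambda_0)^{|\mathcal T|}\le\operatorname{wt}_{\lambda_0}(\mathcal T)$$
for a suitable $\lambda_0$.

For the general case, use induction on $|W|$, the empty set being trivial. The set $U$ of vertices of degree greater than 2500 in $G[W]$ has size at most $4|W|/2500$. Choose $W_1$ with $U\subseteq W_1\subseteq W$ to maximize $e(W_1\mid A)-\rho_3|W_1|$. Comparison with $U$ gives $|W_1|\le604|U|<|W|$. By maximality, $W\setminus W_1$ is $\rho_3$-thin over $A\cup W_1$. Colour $W_1$ by induction, colour $W\setminus W_1$ by the first case, and apply Lemma 4. $\square$

The next lemma removes the factor $\Delta$ at the price of a few marks.

**Lemma 6.** *Let $\lambda_0/2\le\lambda'<\lambda\le\lambda_0$. A $(\Delta,\lambda)$-spread continuation from $A$ can be made $(1,\lambda')$-spread by conditioning on an event and then adding to $Y$, in each outcome, at most*
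$$\frac{2\ln\Delta}{\lambda_0(\lambda-\lambda')}$$
*vertices outside $A$.*

*Proof.* Choose a test $\mathcal T^*$ that maximizes $\Pr(\mathcal T^*\text{ is passed})/\operatorname{wt}_{\lambda'}(\mathcal T^*)$. The empty test shows that the maximum is at least one. Replacing $\lambda$ by $\lambda'$ increases the logarithm of each item's weight by at least $\lambda_0(\lambda-\lambda')$. Hence
$$|\mathcal T^*|\le\frac{\ln\Delta}{\lambda_0(\lambda-\lambda')}.$$

Condition on passing $\mathcal T^*$, and add its sources to $Y$. If a test $\mathcal T$ is now passed, then it is disjoint from $\mathcal T^*$, and $\mathcal T\cup\mathcal T^*$ was passed with the old marks. By maximality, the conditional probability of this is at most $\operatorname{wt}_{\lambda'}(\mathcal T)$. $\square$

## 3. Study of a Walk through the Refutation

### 3.1. Budgets for the marks

A *budget* is a convex set $\mathcal P\subseteq[0,\infty)^V$ that contains 0 and is closed under decreasing coordinates. Let $\mathbf e_v$ be the unit vector at $v$. A budget is *$(m,D)$-permissive* if, for every $z\in\mathcal P$ with $\|z\|_1\le D$, we have $z+\mathbf e_v\in\mathcal P$ for all but at most $m$ vertices $v$.

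Two properties follow from the definition. The intersection of an $(m,D)$-permissive budget and an $(m',D)$-permissive budget is $(m+m',D)$-permissive. If $\mathcal P$ is $(m,D)$-permissive and $z\in\mathcal P$, then the shifted budget $\{y\ge0:z+y\in\mathcal P\}$ is $(m,D-\|z\|_1)$-permissive.

**Lemma 7.** *Let $s,n,D$ be positive integers with $|V|\le2^s$. Let $\mathcal R$ be a family of at most $4^s$ subsets of $V$, each of size at most $n$. There is a $(24nDs,D)$-permissive budget all of whose points satisfy*
$$\sum_{v\in R}z_v\le4s+6\qquad\text{for every }R\in\mathcal R.$$

*Proof.* Put $t=2s+3$ and $m_0=2nD(s+1)$. Generate a family of *bad* sets, one at a time, by applying the following rules until none applies.

- A set that meets some $R\in\mathcal R$ in at least $t$ vertices is bad.
- A superset of a bad set is bad.
- A set $I$ with $|I|<2D$ is bad if there are $m_0$ vertices $v\notin I$ for which $I\cup\{v\}$ is already bad. In this case fix such a set $O_I$ of $m_0$ vertices.

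We claim that the empty set is not bad. Let $\Phi$ contain each vertex independently with probability $1/n$. The probability that $\Phi$ meets some $R$ in at least $t$ vertices is at most $4^s/t!\le1/4$. The probability that it misses some $O_I$ is at most
$$(|V|+1)^{2D}e^{-m_0/n}\le(2/e)^{2D(s+1)}<1/2.$$
Fix $\Phi$ for which neither event occurs. None of the three rules can generate the first bad subset of $\Phi$. So $\Phi$ has no bad subset, which proves the claim.

Let $\mathcal P$ be the convex hull of the vectors $2\cdot\mathbf 1_I$ with $I$ not bad. It is a budget, and its points have sum at most $2t$ on each $R$.

Write a point $z\in\mathcal P$ with $\|z\|_1\le D$ as $2\,\mathbb E\mathbf 1_I$, where $I$ is a random set that is never bad. Then $\Pr(|I|\ge2D)\le1/4$. Say that $v$ is *blocked* if $v\in I$ or $I\cup\{v\}$ is bad. When $|I|<2D$, at most $m_0+2D$ vertices are blocked. Hence all but at most $4(m_0+2D)\le24nDs$ vertices are blocked with probability at most $1/2$.

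For such a vertex $v$, add $v$ to $I$ whenever it is not blocked. This gives a point of $\mathcal P$ that dominates $z+\mathbf e_v$. $\square$

### 3.2. Positions of the walk

Suppose that a diamond-free, $w$-sparse graph has a refutation of size $S$. Delete all vertices that occur in none of its axioms, together with their literals. What remains is a refutation of a subgraph with at most $2S$ vertices. We may therefore assume that
$$S,\ |V|\le2^s,\qquad s=\lceil\log_2(2S)\rceil.$$

Choose an absolute integer $K$ so large that, for all $s\ge1$ and $j\ge0$,
$$\binom nj4^s(1-\lambda_0^2/4)^{n-j}\le16^{-s}\qquad\text{whenever }n\ge K(j+s).\tag{5}$$
This is possible because $\binom nj\le(eK)^{n/K}$ in this range. Define, in order,
$$\begin{aligned}
&L=s+1,\qquad \tau=4s+6,\qquad p=\lceil20sL/\lambda_0^2\rceil,\\
&q=(2L\tau+1)p,\qquad r=(2L\tau+1)q,\qquad h=K(q+3+s),\\
&b=3h(h+1)+6003hK(q+r+s),\qquad b'=602(b+1)(6h+1),\\
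&m=24\cdot1206\,b'L\tau s,\qquad \mu=Lm+2b'+1.
\end{aligned}$$
Then $q,h=O(s^4)$, $r=O(s^6)$, $b=O(s^{10})$, $b'=O(s^{14})$, $m=O(s^{17})$ and $L\mu=O(s^{19})$. We shall derive a contradiction from the assumption
$$w\ge1204L\mu.\tag{6}$$
Every set that we colour or close below lies in the 1-closure of at most $L\mu$ vertices. The size conditions of Lemma 2 therefore hold. Likewise, Lemma 5 applies to each extension of a 2-closed domain that we make.

A single vertex of colour $a$ makes $x_{v,a}$ false at all its neighbours $v$. These neighbours may be far more numerous than $w$, so we cannot colour every vertex mentioned by a clause. We use a smaller set instead. For a clause $C$ and a colour $a$, put
$$C_a^-=\{v:\bar x_{v,a}\in C\},\qquad C_a^+=\{v:x_{v,a}\in C\}.$$

- **Hubs:** an *$a$-hub* of $C$ is a vertex with at least $h$ neighbours in $C_a^+$. Fix $h$ of these neighbours once and for all, and call them its *leaves*.
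- **Support:** let $U_a(C)$ be the set of vertices of $C_a^+$ that are adjacent to no $a$-hub. The set $\operatorname{supp}C$ is the union, over the three colours, of $C_a^-$, $U_a(C)$, the $a$-hubs and their leaves.
- **Position:** a position consists of a clause $C$ of the refutation with $|\operatorname{supp}C|\le b'$, and a history whose domain is 2-closed and contains $\operatorname{supp}C$. Every literal of $C$ at a vertex of $\operatorname{supp}C$ must be false under $\sigma$.
- **Halting:** a position is *live* if $|\operatorname{supp}C|\le b$ and every $a$-hub has colour $a$, for each $a$. Otherwise it is *halted*.

In a live position, every proper extension of $\sigma$ makes all literals of $C$ at coloured vertices false. Indeed, a literal outside the support has the form $x_{v,a}$, with $v$ adjacent to a hub of colour $a$. By Lemma 5, $\sigma$ extends properly to any two further vertices. Since proper colourings satisfy the axioms, the clause of a live position is not an axiom.

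**Lemma 8.** *If $|\operatorname{supp}C|\le b$ and $C'$ is a premise of $C$, then $|\operatorname{supp}C'|\le b'$.*

*Proof.* Let $v$ be the vertex of the variable used in the inference, and let $F=\operatorname{cl}_2(\operatorname{supp}C\cup\{v\})$. Then $|F|\le602(b+1)$.

Every vertex of $(C')_a^-$ lies in $F$. Every vertex of $(C')_a^+$ lies in $F$ or is adjacent to it. Since $h\ge4$, (1) shows that all hubs of $C'$ lie in $F$. They have at most $3h|F|$ leaves.

A vertex of $U_a(C')\setminus F$ is adjacent to an $a$-hub of $C$ that is not an $a$-hub of $C'$. Each such hub accounts for fewer than $h$ vertices. Altogether, $|\operatorname{supp}C'|\le(1+6h)|F|\le b'$. $\square$

### 3.3. Recursion on the length of the walk

For $1\le g\le L$, put
$$\lambda_g=\lambda_0\Big(1-\frac g{2L}\Big),\qquad z_g(Y,Y')=\frac1{2g}\Big(\frac{\mathbf 1_Y}p+\frac{\mathbf 1_{Y'}}q\Big).$$

**Proposition 9.** *Let $1\le g\le L$. Consider a position with clause $C$ and domain $A\subseteq\operatorname{cl}_1(X)$, where $|X|\le(L-g)\mu$. Let $\mathcal P$ be an $((L-g)m,g\tau)$-permissive budget.*

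*Then there are a non-random clause $C'$ and an $(S^2,\lambda_g)$-spread continuation from $A$ to $B=\operatorname{cl}_2(A\cup\operatorname{supp}C')$, every outcome of which has the following properties.*

*(a) It forms a position with $C'$. This position is halted if the initial position was halted. If it is live, then $C'$ occurs at least $2^{g-1}$ places before $C$ in the refutation.*

*(b) The marks satisfy $Y,Y'\subseteq B\setminus A$, $|Y|\le q$ and $|Y'|\le r$.*

*(c) The vector $z_g(Y,Y')$ belongs to $\mathcal P$.*

*Proof.* For $g=1$ we use no marks. If the position is halted, do nothing and take $C'=C$.

Otherwise, $C$ has premises $C_0$ and $C_1$, through a variable at some vertex $v$. Their supports are bounded by Lemma 8. Use Lemma 5 to extend the domain to
$$\operatorname{cl}_2\big(A\cup\{v\}\cup\operatorname{supp}C_0\cup\operatorname{supp}C_1\big).$$
In each outcome, one of the premises has all its literals at coloured vertices false. Choose a premise $C'$ for which this happens with probability at least $1/2$, condition on this event, and erase down to $B$. The result is $(2,\lambda_0)$-spread, which suffices.

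Now assume the statement for some $g<L$, and take data as in the statement for $g+1$. There are six steps.

*Step 1: colour the vertices that cannot be marked.* Let
$$Z=\{v:\mathbf e_v\notin\mathcal P\},\qquad F=\operatorname{cl}_1(X\cup Z).$$
We have $|Z|\le Lm$. Extend the domain from $A$ to $F$ by Lemma 5. Fix an outcome of this extension until Step 5.

*Step 2: add a budget.* Let $\mathcal R$ consist of the sets
$$\operatorname{cl}_2(F\cup\operatorname{supp}D_1\cup\operatorname{supp}D_2)\setminus F,$$
where $D_1$ and $D_2$ range over the clauses whose supports have size at most $b'$. There are at most $4^s$ such sets. By Lemma 2(b), each has size at most $1206b'$.

Apply Lemma 7 with $D=L\tau$, and intersect the resulting budget with $\mathcal P$. We obtain an $((L-g)m,(g+1)\tau)$-permissive budget $\mathcal Q\subseteq\mathcal P$. Every point of $\mathcal Q$ that is supported on a member of $\mathcal R$ has norm at most $\tau$.

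*Step 3: walk twice.* Apply the induction hypothesis from $F$ with the budget $\mathcal Q$. It gives a clause $D_1$ and a continuation to $M=\operatorname{cl}_2(F\cup\operatorname{supp}D_1)$. In each outcome, the vector $z$ of the marks lies in $\mathcal Q$ and has norm at most $\tau$.

The budget $\mathcal Q$ shifted by $z$ is therefore $((L-g)m,g\tau)$-permissive. Also, $M$ lies in the 1-closure of $X\cup Z\cup\operatorname{supp}D_1$, a set of size at most $(L-g)\mu$. So we may apply the induction hypothesis again, from this outcome and with the shifted budget.

The clause $D_2$ given by the second application depends on the outcome of the first. Condition the first continuation on the most likely value of $D_2$, which has probability at least $1/S$. Lemma 4 then gives an $(S^5,\lambda_g)$-spread continuation from $F$ to
$$M'=\operatorname{cl}_2(F\cup\operatorname{supp}D_1\cup\operatorname{supp}D_2).$$
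The two parts place their marks in the disjoint sets $M\setminus F$ and $M'\setminus M$. The combined marks thus satisfy $z_g(Y,Y')\in\mathcal Q$. Since $M'\setminus F\in\mathcal R$, it follows that
$$|Y|\le2L\tau p,\qquad|Y'|\le2L\tau q.\tag{7}$$

*Step 4: remove the bias.* Apply Lemma 6 with $\lambda'=\lambda_{g+1}$. The continuation from $F$ becomes $(1,\lambda_{g+1})$-spread, and $Y$ is replaced by $Y\cup J$, where $J\cap F=\emptyset$ and $|J|\le p$. By (7), $|Y\cup J|\le q$.

*Step 5: include the initial extension.* Let the outcome of Step 1 vary again. It determines the pair $(D_1,D_2)$. Condition on the most likely pair, which has probability at least $S^{-2}$. By Lemma 4, the whole continuation from $A$ to $M'$ is $(S^2,\lambda_{g+1})$-spread.

*Step 6: erase.* Put $C'=D_2$ and erase down to $B=\operatorname{cl}_2(A\cup\operatorname{supp}D_2)$. Property (a) follows from the two applications of the induction hypothesis.

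Let $J'$ be the set of vertices of $B\setminus F$ that have a neighbour in $(Y\cup J)\setminus B$. A vertex outside $B$ has at most one neighbour in $B$, so $|J'|\le q$. Take as the final marks
$$\widehat Y=(Y\cup J)\cap B,\qquad\widehat Y'=(Y'\cap B)\cup J'.$$
They satisfy (b), by (7).

Any test passed after this change was also passed before it. The only possible exception would involve an item of type 3 at a vertex $v$ whose parent lies in $(Y\cup J)\setminus B$. This parent is outside $F$, whereas vertices of $F\setminus A$ have their parents in $F$. Thus $v\in J'$, and the item does not hold. The continuation therefore remains $(S^2,\lambda_{g+1})$-spread.

Finally, coordinate by coordinate,
$$z_{g+1}(\widehat Y,\widehat Y')\le\frac g{g+1}\,z_g(Y,Y')+\frac1{2(g+1)}\Big(\sum_{v\in J}\frac{\mathbf e_v}p+\sum_{v\in J'}\frac{\mathbf e_v}q\Big).$$
The vector $z_g(Y,Y')$ belongs to $\mathcal P$. So does every $\mathbf e_v$ on the right, because $J$ and $J'$ avoid $F\supseteq Z$. The coefficients of these vectors sum to at most one. Since $\mathcal P$ is convex, contains 0 and is closed under decreasing coordinates, (c) follows. $\square$

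### 3.4. Halting of the walk: proof of Theorem 2

Apply Proposition 9 with $g=L$, starting from the empty clause and the empty history. Take $X=\emptyset$ and $\mathcal P=[0,\infty)^V$. Since $2^{L-1}\ge S$, every outcome is a halted position, and all outcomes have the same clause $C$. We show that this is impossible.

The continuation is $(S^2,\lambda_0/2)$-spread, and a subset of a passed test is passed. Hence (5) gives the following statement.

$(*)$ *If a fixed test has at least $K(j+s)$ items, then the probability that it is passed after the deletion of some set of at most $j$ items is at most $16^{-s}$.*

*Hubs.* Let $u$ be an $a$-hub of $C$, and test its $h$ leaves with items of type 2 and colour $a$. None of these leaves has colour $a$. If $\sigma(u)\ne a$, then by (4) all but at most three of the items hold. At most $q$ leaves lie in $Y$. By $(*)$,
$$\Pr(\sigma(u)\ne a)\le16^{-s}.$$
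There are at most $3\cdot2^s$ pairs $(u,a)$. So, with probability greater than $1/2$, every hub has its required colour. These outcomes are halted, and therefore
$$|\operatorname{supp}C|>b.\tag{8}$$

*Prescribed colours.* Fix $a$. Test the vertices of $C_a^-$ and the $a$-hubs with items of type 1 and colour $a$. With probability greater than $1/2$, this test is passed after deleting the at most $q$ items whose vertices lie in $Y$. By $(*)$, it has fewer than $h$ items. Over the three colours, these vertices and the leaves contribute at most $3h(h+1)$ vertices to the support.

*Excluded colours.* Let $U=U_a(C)$. Every vertex has fewer than $h$ neighbours in $U$, because otherwise it would be an $a$-hub adjacent to $U$. By (1), all common neighbours of two vertices of $U$ lie in $\overline U=\operatorname{cl}_2(U)$. Lemma 2 and sparsity give $e(\overline U)\le1000|U|$.

Writing $d_U(u)$ for the number of neighbours of $u$ in $U$, we find that the number of pairs in $U$ at distance at most two is at most
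$$e(\overline U)+\sum_{u\in\overline U}\binom{d_U(u)}2\le h\,e(\overline U)\le1000h|U|.$$
By Turán's theorem, some $I\subseteq U$ with $|I|\ge|U|/(2001h)$ has pairwise distances at least three.

Test $I$ with items of type 3 and colour $a$. Their sources are always disjoint, and no vertex of $I$ has colour $a$. Delete the at most $q$ items whose sources meet $Y$, and the at most $r$ items whose vertices lie in $Y'$. The remaining test is passed in every outcome. By $(*)$, $|I|<K(q+r+s)$.

Adding these contributions gives
$$|\operatorname{supp}C|\le3h(h+1)+3\cdot2001hK(q+r+s)=b,$$
which contradicts (8).

Thus (6) is false, and $w=O(s^{19})=O((\ln S)^{19})$. This proves Theorem 2 for diamond-free graphs. Lemma 1 gives the general case when $w\ge40$. Smaller values of $w$ are covered by decreasing $\alpha$. $\square$

### 3.5. Application to random graphs: proof of Theorem 1

Give all pairs of vertices independent uniform labels in $[0,1]$, and add them as edges in increasing order of their labels. The pairs with labels at most $c/N$ form $G(N,c/N)$.

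Take $c=N^{1/3}\ln N$. This graph contains a $K_4$ with high probability, since the threshold edge probability for $K_4$ is $N^{-2/3}$ [16]. Put $w=N^{1/400}$. A fixed set of $n\le w$ vertices spans more than $\rho_0n$ edges with probability at most $(enc/N)^{\rho_0n}$. The probability that the graph is not $w$-sparse is therefore at most
$$\sum_{1\le n\le w}\Big[\frac{eN}n\Big(\frac{enc}N\Big)^{\rho_0}\Big]^n.$$
The expression in square brackets is at most
$$N^{\,1+(\rho_0-1)/400-2\rho_0/3+o(1)}=N^{\,201/160000-1/600+o(1)},$$
which tends to zero. So the sum tends to zero.

With high probability, every graph of the process before the first $K_4$ is thus a subgraph of one $w$-sparse graph. Theorem 2 applies to all these graphs at once, and for large $N$ gives
$$\operatorname{Res}(G)\ge\exp(\alpha N^{1/7600})\ge\exp(N^{1/10000}).$$
If $G$ contains a $K_4$, a fixed refutation of $K_4$ is also a refutation of $G$. $\square$

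## 4. Summary and Discussion

We have located the onset of short resolution proofs of non-3-colourability at a single edge of the random graph process. For $7\le c=o(N^{1/3})$, the graph $G(N,c/N)$ is with high probability uncolourable and $K_4$-free, so all its refutations have size at least $\exp(N^\delta)$. When $c/N^{1/3}\to\gamma\in(0,\infty)$, the number of copies of $K_4$ is asymptotically Poisson with mean $\gamma^6/24$ [16]. For every fixed $d>0$, Theorem 1 then gives
$$\Pr\big(\operatorname{Res}(G(N,c/N))\le N^d\big)\longrightarrow1-e^{-\gamma^6/24}.$$

The lower bound concerns the existence of a proof. It therefore covers every branching heuristic, symmetric or not, and every learning or restart policy whose deductions are resolution steps. It also covers the global colour symmetry discussed in [1]. A rule that permutes the colours in a derived clause can be eliminated by listing all six images of every clause, so it saves at most a factor of six. The result says nothing about certificates outside resolution, such as spectral ones.

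Two questions remain open here. The first is the true growth exponent. Our value of $\delta$ is small, and at constant connectivity our bound is weaker than the bound $\exp(\Omega(N))$ of [4]. The second is whether, for $k\ge4$ colours, short proofs first appear with $K_{k+1}$. Our argument uses three colours in Lemmas 1 and 3, and in the uniqueness of a vertex's parent.
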